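\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newenvironment{pfof}[1]{\par\medskip\noindent\textbf{Proof of #1}\par\noindent\ignorespaces}{\hfill$\blacksquare$\par\medskip}

\title{Moving horizon partition-based state estimation\\ under detectability conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies non-iterative Moving Horizon Estimation (MHE) for discrete-time linear systems made of coupled subsystems, each with its own closed convex state constraint. We first consider the schemes PMHE1 and PMHE2 of Farina, Ferrari-Trecate and Scattolini, with bounded weights that satisfy their arrival cost inequality. The local observability and Schur hypotheses of the known convergence theorem are replaced by detectability conditions, which are necessary in the unconstrained case, and noise-free convergence is strengthened to robust exponential stability. We then introduce a scheme, PMHE4, that needs no restriction on the coupling. It uses one exchange between neighbors per sample and a centralized off-line design. It can be made robustly exponentially stable, for any horizon, whenever every strongly connected component of the communication graph is detectable. Otherwise, in the absence of constraints, no estimator converges. With constant gains, a subsystem needs a pre-estimate of its own state and at most $6m$ further scalar states, where $m$ is the largest geometric multiplicity of an unstable eigenvalue of its component. With bidirectional links or periodic gains, the overhead depends on local dimensions only.
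\end{abstract}

\section{Introduction}
In power systems, transport networks and process plants, the state is often reconstructed by many local estimators that communicate over a sparse network. The available methods differ in how much of the state each estimator carries and in how often data are exchanged. The observers of \cite{PM17,WM18,MS18} converge under detectability or observability conditions alone, but each node estimates the whole state; \cite{ZYFC26} reviews the resulting trade-offs. In partition-based methods, each node estimates only its own part of the state. Filters of this kind have been obtained under small-gain conditions \cite{FC18} and for agents with decoupled dynamics \cite{DBD26}.

Moving Horizon Estimation (MHE) \cite{RRL01} also enforces known bounds on the state. Partition-based MHE (PMHE) was introduced by Farina, Ferrari-Trecate and Scattolini \cite{FFS10} and revised in \cite{FFS24}. Their constrained schemes, PMHE1 and PMHE2, solve one local problem and exchange data once per sample. Theorem~1 of \cite{FFS24} gives noise-free convergence under three hypotheses: observability of every subsystem, an inequality on the weights that limits the coupling, and the Schur property of a global matrix. The non-iterative scheme of \cite{LY24} uses another arrival cost and again comes with sufficient conditions. A second family of schemes iterates within each sampling period \cite{SM16,S17,LBQY23}. In this family, Schneider \cite{S17} removed all restrictions on the partition of an observable system. We know of no earlier non-iterative, neighbor-to-neighbor PMHE for arbitrary coupling.

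In this paper we obtain two results. Theorem~\ref{th:one} concerns PMHE1 and PMHE2 as they stand. It keeps the inequality on the weights, replaces the other two hypotheses by detectability conditions that are necessary for unconstrained systems, and gives an exponential error bound in the presence of noise. Theorem~\ref{th:two} removes the inequality on the weights as well, by changing what the subsystems transmit. The resulting scheme, PMHE4, needs only the detectability of each strongly connected component of the communication graph. For unconstrained systems, every estimator on the same graph needs this condition.

PMHE4 anchors the local problems to an observer. This idea is known, both for centralized \cite{SJF10} and for distributed MHE \cite{ZL13,V20}. The main new step is the construction of a \emph{time-invariant} partition-based observer of small local order on any directed graph. We use the classical reduction and compensation of delays \cite{A82,WI81}. The compensator has an order proportional to the diameter of the graph, and we spread it over the nodes of a path, four states to a node. The role of geometric multiplicities in networked stabilization is known from \cite{PMPS13,PS13}. Generic local gains and time-varying gains are standard tools of decentralized control \cite{CM76,AM81}, where conditions on strongly connected components also appear \cite{GA97}.

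Theorem~1 of \cite{FFS24} has a third part, on an unconstrained scheme PMHE3. We do not extend it, since it fails as stated (Remark~\ref{rem:three}).

\medskip\noindent
\textbf{Notation.} We write $\|z\|_S^2=z^\top Sz$, and $(v_1,\dots,v_s)$ is a stacked vector. For $\rho\in(0,1]$, a pair $(F,H)$ is \emph{$\rho$-detectable} if $Fe=\sigma e$, $He=0$ and $|\sigma|\ge\rho$ imply $e=0$. Detectability is the case $\rho=1$. We set
\[
m_\rho(F)=\max_{\sigma\in\mathbb{C},\ |\sigma|\ge\rho}\dim\ker(\sigma I-F).
\]
The letter $c$ denotes constants that depend only on the system matrices and on the design. Its value may change from line to line.

\section{Partitioned systems}
We study the system
\begin{equation}
x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t, \label{eq:sys}
\end{equation}
where $x_t=(x_t^{[1]},\dots,x_t^{[M]})\in\R^n$ and $y_t=(y_t^{[1]},\dots,y_t^{[M]})$. Subsystem $i$ has state $x^{[i]}_t\in\R^{n_i}$ and measures $y^{[i]}_t\in\R^{p_i}$. A trajectory is \emph{feasible} if $x_t\in\X=\prod_i\X_i$ for all $t$, where the sets $\X_i$ are nonempty, closed and convex. The disturbances are otherwise arbitrary. The blocks of $A$ and $C$ are $A_{ij}$ and $C_{ij}$. Their block-diagonal parts are $A^*$ and $C^*$, and $\tilde A=A-A^*$, $\tilde C=C-C^*$.

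Communication follows a directed graph $\mathscr G=(\mathcal V,\mathcal E)$, with $(j,i)\in\mathcal E$ if $j$ can transmit to $i$. A block matrix \emph{conforms} to $\mathscr G$ if its $(i,j)$ block vanishes whenever $j\ne i$ and $(j,i)\notin\mathcal E$. Throughout, $A$ and $C$ conform to $\mathscr G$. The smallest such graph is the one PMHE1 uses. A \emph{component} is a strongly connected component $S$ of $\mathscr G$, and $A_S=(A_{ij})_{i,j\in S}$, $C_S=(C_{ij})_{i,j\in S}$. Nothing is assumed about the pairs $(A_{ii},C_{ii})$.

\section{The moving horizon partition-based algorithms}
\subsection{Models for transmission of information}
Fix a horizon $N\ge1$ and let $\hat x_{k/t}$ be the estimate of $x_k$ computed at time $t$. At time $t\ge N$ the coupling terms are evaluated at references $\tilde x_{k/t-1}$, $k=t-N,\dots,t-1$. The first two models below are those of \cite{FFS24}.

\medskip\noindent
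\textbf{Model 1} (PMHE1, neighbor-to-neighbor): $\tilde x_{k/t-1}=\hat x_{k/t-1}$.

\medskip\noindent
\textbf{Model 2} (PMHE2, all-to-all): $\tilde x_{k/t-1}=A^{k-t+N}\hat x_{t-N/t-1}$.

\medskip\noindent
\textbf{Model 3} (PMHE4, neighbor-to-neighbor): subsystem $i$ holds $\xi^{[i]}_t\in\R^{n_i}$ and $\eta^{[i]}_t\in\R^{\kappa_i}$. For $t\ge0$ these follow the \emph{pre-estimator}
\begin{equation}
\xi_{t+1}=A\xi_t+G\eta_t,\qquad \eta_{t+1}=Z\eta_t+K(y_t-C\xi_t), \label{eq:pre}
\end{equation}
where $G$ and $K$ are block diagonal and $Z$ conforms to $\mathscr G$. For given $\theta_i\in[0,1]$,
\begin{equation}
\tilde x^{[i]}_{k/t-1}=\theta_i\,\hat x^{[i]}_{k/t-1}+(1-\theta_i)\,\xi^{[i]}_k. \label{eq:blend}
\end{equation}
At time $t$ subsystem $i$ sends its $N$ new references, $\xi^{[i]}_t$ and $\eta^{[i]}_t$. This is a single message of $(N+1)n_i+\kappa_i$ numbers, which is used at time $t+1$. If all $\theta_i=1$, one recovers PMHE1.

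\medskip
The initial values $\hat x_{k/N-1}$, $k=0,\dots,N-1$, $\xi_0$ and $\eta_0$ are arbitrary.

\subsection{The PMHE estimation problems}
In all three schemes, $(\hat x_{t-N/t},\dots,\hat x_{t/t})$ minimizes over $z=(z_0,\dots,z_N)\in\X^{N+1}$ the cost
\begin{align}
J_t(z)={}&\|z_0-\tilde x_{t-N/t-1}\|^2_{\Pi_t^{-1}}
+\sum_{l=0}^{N-1}\|z_{l+1}-A^*z_l-\tilde A\tilde x_{t-N+l/t-1}\|^2_{Q_{l,t}^{-1}}\nonumber\\
&+\sum_{l=0}^{N-1}\|y_{t-N+l}-C^*z_l-\tilde C\tilde x_{t-N+l/t-1}\|^2_{R_{l,t}^{-1}}. \label{eq:J}
\end{align}
The weights $\Pi_t,Q_{l,t},R_{l,t}$ are positive definite and block diagonal. Hence the minimizer exists and is unique, and the problem splits into $M$ local ones. Up to a factor $1/2$ and an additive constant, these are the problems MHE-$i$ of \cite{FFS24}. The minimum is denoted by $J_t^*$.

\subsection{Choice of the weights for PMHE1 and PMHE2}\label{sec:weights}
Define the quadratic forms
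\begin{align*}
\mathcal H_t(\delta_0,\dots,\delta_N)&=\|\delta_0\|^2_{\Pi_t^{-1}}+\sum_{l=0}^{N-1}\Big(\|\delta_{l+1}-A^*\delta_l\|^2_{Q_{l,t}^{-1}}+\|C^*\delta_l\|^2_{R_{l,t}^{-1}}\Big),\\
\mathcal S_t(\delta_0,\dots,\delta_{N-1})&=\|\delta_0\|^2_{\Pi_t^{-1}}+\sum_{l=0}^{N-1}\Big(\|\tilde A\delta_l\|^2_{Q_{l,t}^{-1}}+\|\tilde C\delta_l\|^2_{R_{l,t}^{-1}}\Big).
\end{align*}
The first is the quadratic part of $J_t$. The second is the cost of a noise-free true trajectory when the references have errors $\delta_l$. For $\delta=(\delta_0,\dots,\delta_N)$ let
\[
\mathcal T_1\delta=(\delta_1,\dots,\delta_N),\qquad \mathcal T_2\delta=(\delta_1,A\delta_1,\dots,A^{N-1}\delta_1).
\]

\begin{assumption}[for PMHE$r$, $r=1,2$]\label{as:w}
The weights are bounded, $Q_{l,t}\ge Q$ and $R_{l,t}\ge R$ for some $Q,R>0$, and
\begin{equation}
\mathcal S_{t+1}(\mathcal T_r\delta)\le\mathcal H_t(\delta)\qquad\text{for all $\delta$ and all $t\ge N$.} \label{eq:W}
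\end{equation}
\end{assumption}

Inequality \eqref{eq:W} is the arrival cost inequality on which the proofs in \cite[Appendix B]{FFS24} rest. It is enforced there by local inequalities
\begin{equation}
\mathcal P^{[i]}_{r,t}\le W^{[i]}_{r,t},\qquad i=1,\dots,M. \label{eq:lmi}
\end{equation}
The matrices $W^{[i]}_{r,t}>0$ are the blocks of the form obtained by minimizing $\mathcal H_t(\delta)$ over those $\delta_l$ that do not occur in $\mathcal T_r\delta$. The matrices $\mathcal P^{[i]}_{r,t}$ are the blocks of a separable upper bound on $\mathcal S_{t+1}(\mathcal T_r\delta)$. For PMHE1, with block-diagonal $Q$ and $R$, there are two choices.
\begin{enumerate}[I)]
\item Take block-diagonal $\Pi_{l,t}>0$, $l=0,\dots,N-1$, with $\Pi_{0,t}=\Pi_t$. Let $\nu_x^{[j]}$ and $\nu_y^{[j]}$ count the nonzero blocks in block column $j$ of $\tilde A$ and $\tilde C$. Set
\begin{gather*}
Q^{[i]}_{l,t}=Q^{[i]}+\sum_{j\ne i}\nu_x^{[j]}A_{ij}\Pi^{[j]}_{l,t}A_{ij}^\top,\qquad
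R^{[i]}_{l,t}=R^{[i]}+\sum_{j\ne i}\nu_y^{[j]}C_{ij}\Pi^{[j]}_{l,t}C_{ij}^\top,\\
\mathcal P^{[i]}_{1,t}=\diag\big(3(\Pi^{[i]}_{0,t+1})^{-1},2(\Pi^{[i]}_{1,t+1})^{-1},\dots,2(\Pi^{[i]}_{N-1,t+1})^{-1}\big).
\end{gather*}
\item Take $Q_{l,t}=Q$ and $R_{l,t}=R$. Let $m_x^{[j]}$ and $m_y^{[j]}$ count the nonzero blocks in block row $j$ of $\tilde A$ and $\tilde C$. Set
\begin{gather*}
\mathcal C_i=\sum_{j\ne i}\big(m_x^{[j]}A_{ji}^\top(Q^{[j]})^{-1}A_{ji}+m_y^{[j]}C_{ji}^\top(R^{[j]})^{-1}C_{ji}\big),\\
\mathcal P^{[i]}_{1,t}=\diag\big((\Pi^{[i]}_{t+1})^{-1}+\mathcal C_i,\mathcal C_i,\dots,\mathcal C_i\big).
\end{gather*}
\end{enumerate}
In case (II), the upper bound follows from the Cauchy--Schwarz inequality in each block row. Case (I) is verified in the proof of Corollary~\ref{cor:strict}. For PMHE2 with constant $Q$ and $R$, the upper bound in \cite{FFS24} is a direct norm estimate. For PMHE2 with time-varying $Q_{l,t}$ and $R_{l,t}$, it uses an estimate for block-diagonal covariances on matrices that need not be block diagonal. We do not rely on that step, and in that case \eqref{eq:W} has to be checked directly.

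\subsection{Choice of the weights for PMHE4}
For PMHE4, take \emph{any} constant block-diagonal $\Pi,Q,R>0$. Let $\mathcal P^{[i]}$ and $W^{[i]}$ be the matrices of choice (II) with $r=1$. For a target rate $\rho\in(0,1]$, subsystem $i$ selects $\theta_i$ such that
\begin{equation}
\theta_i^2\,\mathcal P^{[i]}<\rho^2\,W^{[i]}. \label{eq:theta}
\end{equation}
As $W^{[i]}>0$, this local condition always has positive solutions. If \eqref{eq:lmi} holds, every $\theta_i<\rho$ is admissible.

\section{Convergence properties of the estimators}
Let $\varepsilon_{k/t}=x_k-\hat x_{k/t}$. The initial error is $e_{\rm in}=\sum_{k=0}^{N-1}\|x_k-\tilde x_{k/N-1}\|$, to which $\|x_0-\xi_0\|+\|\eta_0\|$ is added for PMHE4.

\begin{definition}
A scheme is \emph{convergent} if $\varepsilon_{t/t}\to0$ for every initialization and every feasible trajectory with $w=0$, $v=0$. It is \emph{robustly exponentially stable} (RES), with rate $\lambda\in(0,1)$, if there is $c$ such that
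\begin{equation}
\|\varepsilon_{t/t}\|\le c\lambda^te_{\rm in}+c\sum_{k=0}^{t-1}\lambda^{t-k}\big(\|w_k\|+\|v_k\|\big),\qquad t\ge N, \label{eq:res}
\end{equation}
for every initialization and every feasible trajectory.
\end{definition}

In all results below, $c$ and $\lambda$ are independent of the sets $\X_i$. We use the quantities
\[
E_t=(\varepsilon_{t-N/t},\dots,\varepsilon_{t/t}),\qquad V_t=\mathcal H_t(E_t)^{1/2},\qquad d_t=\sum_{k=t-N}^{t-1}\big(\|w_k\|+\|v_k\|\big).
\]
The first two lemmas concern PMHE1 and PMHE2. A large optimal cost forces $V_t$ to decrease, while a small one makes the error follow a stable linear system.

\begin{lemma}\label{lem:diss}
Under Assumption~\ref{as:w}, $c^{-1}\|E_t\|\le V_t\le c\|E_t\|$ for $t\ge N$, $V_N\le c(e_{\rm in}+d_N)$, and
\begin{equation}
V_t^2+J_t^*\le(V_{t-1}+c\,d_t)^2,\qquad t>N. \label{eq:diss}
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:det}
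Let the weights be bounded and $(A,C)$ be detectable. For PMHE1 with $N\ge2$, let $(\tilde A,\tilde C)$ be detectable too. Then there is a Schur matrix $\Psi$ such that
\begin{equation}
\|E_t-\Psi E_{t-1}\|\le c\big(\sqrt{J_t^*}+d_t\big),\qquad t>N. \label{eq:psi}
\end{equation}
\end{lemma}

The next two lemmas concern the pre-estimator. Let $(F,H)$ be a pair conforming to a graph. An \emph{extension} of $(F,H)$ of orders $\kappa_i$ is a pair
\begin{equation}
F'=\begin{bmatrix}F&-G\\KH&Z\end{bmatrix},\qquad H'=\begin{bmatrix}H&0\\0&I\end{bmatrix}, \label{eq:ext}
\end{equation}
in which $\kappa_i$ of the new states belong to node $i$, $G$ and $K$ are block diagonal, and $Z$ conforms to the graph. For $(F,H)=(A,C)$ and $e_t=x_t-\xi_t$, equations \eqref{eq:sys} and \eqref{eq:pre} give
\begin{equation}
(e_{t+1},\eta_{t+1})=F'(e_t,\eta_t)+(w_t,Kv_t). \label{eq:preerr}
\end{equation}

\begin{lemma}\label{lem:six}
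Let $(F,H)$ be $\rho$-detectable and conform to a strongly connected graph, and let $m_\rho(F)\ge1$. Then there is an extension of orders $\kappa_i\le6$ with $m_\rho(F')\le m_\rho(F)-1$.
\end{lemma}

\begin{assumption}\label{as:comp}
For every component $S$ of $\mathscr G$, the pair $(A_S,C_S)$ is $\rho$-detectable.
\end{assumption}

\begin{lemma}\label{lem:pre}
Under Assumption~\ref{as:comp}, the gains $G,K,Z$ can be chosen so that the transition matrix of \eqref{eq:preerr} from time $s$ to time $t\ge s$ has norm at most $c\lambda_1^{t-s}$, with $0<\lambda_1<\rho$. This can be done in each of the following ways:
\begin{enumerate}[a)]
\item with constant gains and $\kappa_i\le6\,m_\rho(A_S)$ for $i\in S$;
\item with constant gains and $\kappa_i\le n_i+p_i+6$, if all links inside the components are bidirectional;
\item with gains of period $n(n+M)$ and $\kappa_i=1$.
\end{enumerate}
\end{lemma}

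The main results follow.

\begin{theorem}\label{th:one}
Let $N\ge1$ and let Assumption~\ref{as:w} hold for the scheme considered.
\begin{enumerate}[I)]
\item PMHE1 is RES if $(A,C)$ is detectable and, when $N\ge2$, $(\tilde A,\tilde C)$ is detectable.
\item PMHE2 is RES if $(A,C)$ is detectable.
\item If $\X=\R^n$, the conditions in (I) and (II) are necessary for convergence of the respective scheme.
\end{enumerate}
\end{theorem}

An \emph{estimator over $\mathscr G$} is any deterministic rule in which the estimate of $x^{[i]}_t$ depends only on the measurements of $i$ and of the nodes from which $i$ can be reached. No limit is placed on its memory or on the number of exchanges. It is \emph{linear time-invariant} if each message takes one step and each node is a finite-dimensional linear time-invariant system that maps its measurement and incoming messages to its estimate and outgoing messages.

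\begin{theorem}\label{th:two}
Let $\rho\in(0,1]$.
\begin{enumerate}[I)]
\item Let Assumption~\ref{as:comp} hold and take any pre-estimator from Lemma~\ref{lem:pre}. For every $N\ge1$, all constant block-diagonal weights $\Pi,Q,R>0$ and all $\theta_i$ satisfying \eqref{eq:theta}, PMHE4 is RES with a rate $\lambda<\rho$.
\item If Assumption~\ref{as:comp} fails and $\X=\R^n$, no estimator over $\mathscr G$ has error $o(\rho^t)$ on all noise-free trajectories.
\item For every $m\ge1$ there is an unconstrained detectable system on a strongly connected graph, with $n_i=p_i=1$ and $m_1(A)=m$, for which every convergent linear time-invariant estimator sends at least $m$ numbers per sample over one of the links.
\end{enumerate}
\end{theorem}

For an unconstrained system, PMHE4 can thus be made convergent exactly when some estimator over $\mathscr G$ converges, and it attains the same infimum of exponential rates. Part (III) shows that the linear dependence on $m_\rho(A_S)$ in Lemma~\ref{lem:pre}(a) cannot be improved in general.

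\subsection{A simpler condition and a comparison with the Schur conditions}
\begin{corollary}\label{cor:strict}
If Assumption~\ref{as:w} holds with $\lambda^2\mathcal H_t$ in place of $\mathcal H_t$ for some $\lambda\in(0,1)$, then PMHE$r$ is RES with rate $\lambda$. In particular, PMHE1 with choice (I) is RES whenever the matrices $\Pi_{l,t}$ are bounded and satisfy \eqref{eq:lmi}.
\end{corollary}

Theorem~1 of \cite{FFS24} requires the $N$-step observability matrix $\mathcal O_N^*$ of $(A^*,C^*)$ to have full column rank, and a matrix $\Phi_r$ to be Schur. These hypotheses imply the detectability conditions of Theorem~\ref{th:one}. Indeed, $\Phi_1$ maps $(\tilde\delta_0,\dots,\tilde\delta_{N-1})$ to $(\delta_1,\dots,\delta_N)$, where $\delta_{l+1}=A^*\delta_l+\tilde A\tilde\delta_l$ and $\delta_0$ minimizes $\sum_{l<N}\|C^*\delta_l+\tilde C\tilde\delta_l\|^2$. Moreover, $\Phi_2=(\mathcal O_N^*)^\dagger(\mathcal O_N^*-\mathcal O_N)A$, where $\mathcal O_N$ is the observability matrix of $(A,C)$. If $Ae=\sigma e$ and $Ce=0$ with $e\ne0$, then $\sigma$ is an eigenvalue of $\Phi_1$ and of $\Phi_2$, with eigenvectors $(e,\sigma e,\dots,\sigma^{N-1}e)$ and $e$. If $\tilde Ae=\sigma e$ and $\tilde Ce=0$, then $\sigma$ is an eigenvalue of $\Phi_1$, with eigenvector $(0,\dots,0,e)$.

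The converse is false. Take two scalar subsystems, $N=1$, and
\[
A=\tfrac12I,\qquad C=\begin{bmatrix}1&4\\4&1\end{bmatrix},\qquad \Pi=I,\quad Q=\tfrac14I,\quad R=16I.
\]
Then \eqref{eq:lmi} reads $2\le68/33$, so both schemes are RES. However, $\Phi_1=\Phi_2=-\tilde C/2$ has eigenvalues $\pm2$.

To see the role of $(\tilde A,\tilde C)$, take $A=\left[\begin{smallmatrix}0&a\\a&0\end{smallmatrix}\right]$ and $C=I$, without constraints or noise. Since $A^*=0$, PMHE1 gives $\varepsilon_{t/t}=A\varepsilon_{t-1/t-1}$ for every horizon and all weights. For $a=1$, $N=2$ and unit weights, Assumption~\ref{as:w} holds, so detectability of $(A,C)$ alone is not enough. For $|a|\ge1$ no tuning makes PMHE1 convergent, whereas Theorem~\ref{th:two} applies for every $a$.

\begin{remark}\label{rem:three}
Take two scalar subsystems with $A=\left[\begin{smallmatrix}1/2&2\\2&1/2\end{smallmatrix}\right]$ and $C=I$, and let $N=1$ and $\mu=1$ in PMHE3. Then $A^*$ is invertible, $\|A^*\|<1$, $\mathcal O_N=\mathcal O_N^*=I$ and $\Phi_2=0$, so the hypotheses of \cite[Theorem 1(III)]{FFS24} hold. The scheme computes $\hat x_{t-1/t}=(y_{t-1}+\hat x_{t-1/t-1})/2$ and $\hat x_{t/t}=A^*\hat x_{t-1/t}+\tilde A\hat x_{t-1/t-1}$. Without noise, $\varepsilon_{t/t}=(\frac14I+\tilde A)\varepsilon_{t-1/t-1}$, and this matrix has the eigenvalue $9/4$.
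\end{remark}

\section{Algorithmic summary for PMHE4}
\textbf{Off-line design}
\begin{itemize}
\item Fix $\rho$ and check Assumption~\ref{as:comp}.
\item For each component, compute $G,K,Z$ as in the proof of Lemma~\ref{lem:pre}. Each use of Lemma~\ref{lem:six} involves a single-output pole placement, a linear system of equations and the factorization of a scalar polynomial.
\item Choose $N$ and the weights, and then each $\theta_i$ from \eqref{eq:theta}.
\end{itemize}
\textbf{On-line state estimation.} The pre-estimator runs from $t=0$. At each time $t\ge N$, subsystem $i$
\begin{itemize}
\item reads the messages sent by its neighbors at time $t-1$;
\item computes $\xi^{[i]}_t$ and $\eta^{[i]}_t$ from \eqref{eq:pre};
\item minimizes its part of \eqref{eq:J} over $\X_i^{N+1}$ and outputs $\hat x^{[i]}_{t/t}$;
\item forms $\tilde x^{[i]}_{k/t}$, $k=t-N+1,\dots,t$, by \eqref{eq:blend} and sends these with $\xi^{[i]}_t$ and $\eta^{[i]}_t$.
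\end{itemize}

\section{Discussion and conclusions}
Once the weights of PMHE1 and PMHE2 satisfy the arrival cost inequality, detectability conditions suffice for robust exponential stability. PMHE4 dispenses with that inequality, while keeping the local problems, the links and the single exchange per sample of PMHE1. The price is a longer message and an off-line design that uses the model of a whole component. In the periodic version, each node also stores a gain schedule whose length grows with $n$. Under strong coupling the admissible $\theta_i$ are small, and the references then come mostly from the pre-estimator. The constant $c$ in \eqref{eq:res} may grow with the network, and we make no claim of optimal noise filtering.

\appendix
\section{Optimization}
We need one standard fact, used in the same way in \cite{RRL01} and \cite[Appendix A]{FFS24}.
\begin{lemma}\label{lem:opt}
Let $J$ be a quadratic function with positive definite quadratic part $\mathcal H$, and let $\hat z$ minimize $J$ on a closed convex set $\Omega$. Then $J(z)\ge J(\hat z)+\mathcal H(z-\hat z)$ for all $z\in\Omega$.
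\end{lemma}
\begin{pfof}{Lemma~\ref{lem:opt}}
The difference between the two sides is $\nabla J(\hat z)^\top(z-\hat z)$, which is nonnegative by optimality.
\end{pfof}

\section{Proofs}
We index errors by their position in the window:
\[
\epsilon^l_t=\varepsilon_{t-N+l/t},\qquad \tilde\epsilon^l_t=x_{t-N+l}-\tilde x_{t-N+l/t-1},\qquad \tilde E_t=(\tilde\epsilon^0_t,\dots,\tilde\epsilon^{N-1}_t).
\]
At the feasible point $z=(x_{t-N},\dots,x_t)$, the residuals in \eqref{eq:J} are $\tilde\epsilon^0_t$, $\tilde A\tilde\epsilon^l_t+w_{t-N+l}$ and $\tilde C\tilde\epsilon^l_t+v_{t-N+l}$. If $Q_{l,t}\ge Q$ and $R_{l,t}\ge R$, Lemma~\ref{lem:opt} and the triangle inequality give, for all three schemes,
\begin{equation}
V_t^2+J_t^*\le J_t(x_{t-N},\dots,x_t)\le\big(\mathcal S_t(\tilde E_t)^{1/2}+c\,d_t\big)^2,\qquad t\ge N. \label{eq:basic}
\end{equation}
In particular, $V_N\le c(e_{\rm in}+d_N)$.

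\begin{pfof}{Lemma~\ref{lem:diss}}
Taking $\delta=(0,\delta_1,0,\dots,0)$ in \eqref{eq:W} gives $\|\delta_1\|^2_{\Pi_{t+1}^{-1}}\le c\|\delta_1\|^2$. So all weights and their inverses are bounded, and the forms $\mathcal H_t$ and $\mathcal S_t$ are bounded uniformly in $t$. The map $\delta\mapsto(\delta_0,\delta_1-A^*\delta_0,\dots,\delta_N-A^*\delta_{N-1})$ is invertible, so $\mathcal H_t$ is uniformly positive definite. This proves the first claim.

Let $t>N$. In Model~1, $\tilde E_t=\mathcal T_1E_{t-1}$. In Model~2, $\|\tilde E_t-\mathcal T_2E_{t-1}\|\le c\,d_t$ by \eqref{eq:sys}. In both cases \eqref{eq:W} gives $\mathcal S_t(\tilde E_t)^{1/2}\le V_{t-1}+c\,d_t$, and \eqref{eq:diss} follows from \eqref{eq:basic}.
\end{pfof}

\begin{pfof}{Lemma~\ref{lem:det}}
Write $\doteq$ for equality up to a term of norm at most $c(\sqrt{J_t^*}+d_t)$. Since the weights are bounded, each residual of \eqref{eq:J} at the minimizer has norm at most $c\sqrt{J_t^*}$. Comparing with \eqref{eq:sys}, for $l=0,\dots,N-1$,
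\begin{equation}
\epsilon^0_t\doteq\tilde\epsilon^0_t,\qquad
\epsilon^{l+1}_t\doteq A^*\epsilon^l_t+\tilde A\tilde\epsilon^l_t,\qquad
0\doteq C^*\epsilon^l_t+\tilde C\tilde\epsilon^l_t. \label{eq:resid}
\end{equation}
In both models $\tilde\epsilon^0_t=\epsilon^1_{t-1}$. The case $l=0$ therefore gives $\epsilon^1_t\doteq A\epsilon^1_{t-1}$ and $C\epsilon^1_{t-1}\doteq0$. Choose $L$ with $A-LC$ Schur. Then
\begin{equation}
\epsilon^1_t\doteq(A-LC)\epsilon^1_{t-1},\qquad \epsilon^0_t\doteq\epsilon^1_{t-1}. \label{eq:first}
\end{equation}
This settles the case $N=1$. Let $N\ge2$.

In Model~2, $\tilde\epsilon^l_t\doteq A^l\epsilon^1_{t-1}$, and induction in \eqref{eq:resid} gives $\epsilon^l_t\doteq A^l\epsilon^1_{t-1}$. We use this relation for $l\ge2$. Together with \eqref{eq:first}, it defines a matrix $\Psi$ whose nonzero eigenvalues are those of $A-LC$.

In Model~1, $\tilde\epsilon^l_t=\epsilon^{l+1}_{t-1}$. Choose $\tilde L$ with $\tilde A-\tilde L\tilde C$ Schur. By \eqref{eq:resid},
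\[
\epsilon^{l+1}_t\doteq(\tilde A-\tilde L\tilde C)\epsilon^{l+1}_{t-1}+(A^*-\tilde LC^*)\epsilon^l_t,\qquad l=1,\dots,N-1.
\]
Substituting successively, starting from \eqref{eq:first}, gives $E_t\doteq\Psi E_{t-1}$. With the positions ordered as $1,0,2,\dots,N$, the matrix $\Psi$ is block lower triangular. Its diagonal blocks are $A-LC$, $0$ and $N-1$ copies of $\tilde A-\tilde L\tilde C$.
\end{pfof}

\begin{pfof}{Lemma~\ref{lem:six}}
Let $B_i$ be the $i$-th block column of the identity and $H_i$ the $i$-th block row of $H$. Choose nodes $a,b$ for which the directed distance $\dist(a,b)$ is largest, and let $a=i_1,\dots,i_\ell=b$ be a shortest path. Put
\[
\alpha_i=1+\dist(i,a),\qquad \gamma_i=1+\dist(b,i).
\]
Then $1\le\alpha_i,\gamma_i\le\ell$. A scalar innovation will be collected at $a$, filtered along the path, and distributed from $b$.

\medskip\noindent
\textbf{a) A shift.} For real $\beta$ let $\bar F=F-\beta I$, and let $\Gamma(\beta)$ be the square matrix with block columns $\bar F^{-\gamma_i}B_i$. As $\beta\to\infty$, $(-\beta)^{\gamma_i}\bar F^{-\gamma_i}B_i\to B_i$. Hence $\det\Gamma$ is a nonzero rational function of $\beta$. Fix $\beta\in(-\rho,\rho)$ such that $\bar F$ and $\Gamma(\beta)$ are invertible.

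\medskip\noindent
\textbf{b) The gains.} For real row vectors $h_i$ define
\[
\bar c=\sum_ih_iH_i\bar F^{-(\alpha_i+\ell)}.
\]
For each eigenvalue $\sigma$ of $F$ with $|\sigma|\ge\rho$, pick an eigenvector $e_\sigma$. Since $He_\sigma\ne0$, the expression $\bar ce_\sigma=\sum_i(\sigma-\beta)^{-(\alpha_i+\ell)}h_iH_ie_\sigma$ vanishes only on a proper subspace of the real vectors $(h_i)$. Choose $(h_i)$ outside these finitely many subspaces. Then
\begin{equation}
\dim\big(\ker(\sigma I-F)\cap\ker\bar c\big)\le m_\rho(F)-1\qquad\text{for all }|\sigma|\ge\rho. \label{eq:drop}
\end{equation}
By pole placement, there is a real vector $\bar b$ such that $F-\bar b\bar c$ induces a nilpotent map on the quotient by the unobservable subspace of $(F,\bar c)$. Consequently,
\begin{equation}
(F-\bar b\bar c)\tilde e=\sigma\tilde e,\quad\sigma\ne0\qquad\Longrightarrow\qquad\bar c\tilde e=0. \label{eq:unobs}
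\end{equation}
Since $\Gamma(\beta)$ is invertible, there are real vectors $g_i$ with $\bar b=\sum_i\bar F^{-\gamma_i}B_ig_i$.

\medskip\noindent
\textbf{c) The delay compensator.} For $k\ge1$ let $\Lambda_k(q)=\sum_{j=1}^kq^j\bar F^{\,j-1-k}$. This matrix commutes with $\bar F$, and by telescoping
\begin{equation}
\Lambda_k(q)(q^{-1}I-\bar F)=\bar F^{-k}-q^kI. \label{eq:tele}
\end{equation}
Define
\begin{gather*}
B(q)=\sum_iq^{\gamma_i}B_ig_i,\qquad U(q)=\sum_i\Lambda_{\gamma_i}(q)B_ig_i,\\
\pi(q)=\bar c\,U(q)+\sum_ih_iH_i\Lambda_{\alpha_i+\ell}(q)B(q).
\end{gather*}
The scalar polynomial $\pi$ is real, has degree at most $3\ell$, and satisfies $\pi(0)=0$. Thus $1+\pi$ is a product of $2\ell$ real polynomials of degree at most two with constant term $1$, some of which may equal $1$. Grouping them in pairs,
\begin{equation}
1+\pi(q)=\prod_{l=1}^{\ell}\phi_l(q),\qquad \phi_l(q)=1+\sum_{k=1}^4\phi_{l,k}\,q^k. \label{eq:fact}
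\end{equation}

\medskip\noindent
\textbf{d) The extension.} For $j\ne a$ let $j^+$ be the successor of $j$ on a shortest path to $a$. For $i\ne b$ let $i^-$ be the predecessor of $i$ on a shortest path from $b$. Every node $i$ gets two scalar states $s_i$ and $u_i$. Node $i_l$ gets four more, $f_{l,1},\dots,f_{l,4}$. Use the abbreviations $f_{0,1}=s_a$ and $u=f_{\ell,1}$, and write $(\partial e)_t=e_{t+1}-\beta e_t$, and likewise for the other signals. Let $F'$ be the matrix of the system
\begin{subequations}\label{eq:net}
\begin{align}
\partial e&=\bar Fe-\sum_iB_ig_iu_i,\label{eq:net-e}\\
\partial s_i&=h_iH_ie+\sum_{j\ne a:\ j^+=i}s_j,\label{eq:net-s}\\
\partial f_{l,1}&=f_{l-1,1}-\sum_{k=1}^4\phi_{l,k}f_{l,k},\qquad \partial f_{l,k+1}=f_{l,k}\quad(k=1,2,3),\label{eq:net-f}\\
\partial u_b&=u,\qquad \partial u_i=u_{i^-}\quad(i\ne b).\label{eq:net-u}
\end{align}
\end{subequations}
Every new state is driven only by the output $H_ie$ of its own node and by new states of that node or of its in-neighbors. So \eqref{eq:net} is an extension with $\kappa_i\le6$.

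\medskip\noindent
\textbf{e) Its eigenvectors.} Let $|\sigma|\ge\rho$ and consider a vector in $\ker(\sigma I-F')$. Its entries satisfy \eqref{eq:net} with $\partial$ replaced by $\sigma-\beta\ne0$. Put $q=1/(\sigma-\beta)$. Equation \eqref{eq:net-f} gives
\begin{equation}
f_{l,k}=q^{k-1}f_{l,1},\qquad \phi_l(q)f_{l,1}=qf_{l-1,1}. \label{eq:sec}
\end{equation}
Equations \eqref{eq:net-s} and \eqref{eq:net-u} give $s_a=\sum_iq^{\alpha_i}h_iH_ie$ and $u_i=q^{\gamma_i}u$. With \eqref{eq:fact} and \eqref{eq:net-e} we obtain
\begin{equation}
(1+\pi(q))u=\sum_iq^{\alpha_i+\ell}h_iH_ie,\qquad (q^{-1}I-\bar F)e=-B(q)u. \label{eq:loop}
\end{equation}
Let $\tilde e=e-U(q)u$. By \eqref{eq:tele}, $(q^{-1}I-\bar F)U(q)=\bar b-B(q)$. Hence
\begin{equation}
(\sigma I-F)\tilde e=(q^{-1}I-\bar F)\tilde e=-\bar bu. \label{eq:red}
\end{equation}
Using \eqref{eq:tele} again, and then the second equation in \eqref{eq:loop},
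\[
\sum_iq^{\alpha_i+\ell}h_iH_ie=\bar ce+\sum_ih_iH_i\Lambda_{\alpha_i+\ell}(q)B(q)u=\bar c\tilde e+\pi(q)u.
\]
The first equation in \eqref{eq:loop} thus reduces to $u=\bar c\tilde e$. By \eqref{eq:red}, $(F-\bar b\bar c)\tilde e=\sigma\tilde e$, and \eqref{eq:unobs} yields $u=\bar c\tilde e=0$. Therefore
\[
e=\tilde e\in\ker(\sigma I-F)\cap\ker\bar c.
\]
All $u_i$ vanish. Reading \eqref{eq:sec} backwards from $f_{\ell,1}=0$, all $f_{l,k}$ vanish too. Finally, \eqref{eq:net-s} determines the $s_i$ from $e$. So the projection onto $e$ is injective on $\ker(\sigma I-F')$, and \eqref{eq:drop} completes the proof.
\end{pfof}

\begin{pfof}{Lemma~\ref{lem:pre}}
We let $Z$ couple only nodes of the same component. In a topological order of the components, \eqref{eq:preerr} is then block triangular, and its diagonal blocks are the matrices of extensions of the pairs $(A_S,C_S)$. It suffices to give each of these a spectral radius below $\rho$ or, in case (c), a monodromy matrix of spectral radius below $\rho^{n(n+M)}$. Fix $S$ and write $(F,H)=(A_S,C_S)$.

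Two facts follow from \eqref{eq:ext}, after the states are grouped by node. First, an extension of a conforming $\rho$-detectable pair is conforming and $\rho$-detectable, because an eigenvector of $F'$ in $\ker H'$ has the form $(e,0)$ with $Fe=\sigma e$ and $He=0$. Second, an extension of an extension is an extension of the original pair, and the orders add.

\medskip\noindent
\textbf{Case (a).} Apply Lemma~\ref{lem:six} at most $m_\rho(F)$ times, until $m_\rho(F')=0$.

\medskip\noindent
\textbf{Case (b).} We find an extension of orders $n_i+p_i$ with $m_\rho(F')\le1$. At most one application of Lemma~\ref{lem:six} then concludes. Let $\omega$ collect the free entries of $G,K,Z$ for these orders, and let $\chi(\sigma,\omega)=\det(\sigma I-F')$. This polynomial is monic in $\sigma$. It has degree at most one in each entry of $\omega$, since each entry occurs linearly and in one row only. So an irreducible factor of $\chi$ in $\R[\sigma,\omega]$ that involves $\omega$ cannot be repeated. Write $\chi=\chi_0(\sigma)\chi_1(\sigma,\omega)$, where $\chi_1$ is the product of these factors, taken monic in $\sigma$. By Gauss's lemma, $\chi_1$ is square-free over $\R(\omega)$, and its discriminant is a nonzero polynomial in $\omega$. Hence $\chi_1(\cdot,\omega)$ has only simple roots for some real $\omega$.

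It remains to show that $\chi_0(\sigma)\ne0$ for $|\sigma|\ge\rho$. The factorization also holds for complex $\omega$. As the links are bidirectional, $F^\top$ and $H^\top$ conform to the graph, so there is a complex $\omega$ with
\[
\sigma I-F'=\begin{bmatrix}\sigma I-F&-I&0\\0&\bar\sigma I-F^\top&H^\top\\H&0&-I\end{bmatrix}.
\]
A vector $(e,\eta_1,\eta_2)$ in its kernel satisfies $\eta_1=(\sigma I-F)e$ and $\eta_2=He$. Multiplying the middle row by $\bar e^\top$ gives $\|\eta_1\|^2+\|\eta_2\|^2=0$, and $\rho$-detectability gives $e=0$. Thus $\chi(\sigma,\omega)\ne0$.

\medskip\noindent
\textbf{Case (c).} A period consists of $n$ sweeps, each of $\ell=n+M$ steps numbered $0,\dots,\ell-1$. A sweep is specified by a step $\tau<n$, a node $a$, a row vector $h$ and a vector $g=(g_i)$. At step $\tau$, node $a$ overwrites $\eta^{[a]}$ with $h$ times its innovation. Afterwards it holds this value, and every other node copies its predecessor on a shortest path from $a$. By time $\tau+M\le\ell-1$ all nodes hold the value. At the last step we set $G=\diag(g_i)$, $Z=0$ and $K=0$. At all other steps $G=0$. Without noise, the sweep acts as
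\[
(e,\eta)\mapsto\big(F^\ell e-g\,hH_aF^\tau e,\ 0\big).
\]
Let $\mathcal N$ be the unobservable subspace of $(F,H)$, and let $\mathcal U$ be the subspace of errors $e$ left by the earlier sweeps of the period, initially the whole space. If $\mathcal U\not\subseteq\mathcal N$, choose $e\in\mathcal U$, $\tau$, $a$ and $h$ with $hH_aF^\tau e=1$, and put $g=F^\ell e$. The sweep annihilates $e$, so it lowers $\dim\mathcal U$. If $\mathcal U\subseteq\mathcal N$, put $g=0$. After $n$ sweeps, $\mathcal U\subseteq\mathcal N$. The monodromy matrix therefore has its range in $\mathcal N\times\{0\}$, where it acts as $F^{n\ell}$. Its spectral radius is below $\rho^{n\ell}$.
\end{pfof}

\begin{pfof}{Theorem~\ref{th:one}}
For (I) and (II), Lemmas~\ref{lem:diss} and~\ref{lem:det} apply. Let $c_0>0$ be the constant in \eqref{eq:diss}. For $s\ge N$ and $h\ge1$ put
\[
\mathcal J=\Big(\sum_{t=s+1}^{s+h}J_t^*\Big)^{1/2},\qquad \mathcal D=c_0\sum_{t=s+1}^{s+h}d_t.
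\]
The numbers $Y_t=(V_t^2+\sum_{k=s+1}^tJ_k^*)^{1/2}$ satisfy $Y_s=V_s$ and, by \eqref{eq:diss}, $Y_t\le Y_{t-1}+c_0d_t$. Hence
\begin{equation}
V_{s+h}^2+\mathcal J^2\le(V_s+\mathcal D)^2. \label{eq:alt1}
\end{equation}
Next, iterate \eqref{eq:psi} $h$ times and use the equivalence of $V_t$ and $\|E_t\|$. Since $\Psi^h\to0$, there are $h$ and $c_1\ge1$, independent of $s$, such that
\begin{equation}
V_{s+h}\le\tfrac12V_s+c_1(\mathcal J+\mathcal D). \label{eq:alt2}
\end{equation}
Let $\gamma=(1-1/(16c_1^2))^{1/2}\in(3/4,1)$. If $\mathcal J\le(V_s+\mathcal D)/(4c_1)$, then \eqref{eq:alt2} gives $V_{s+h}\le\frac34V_s+(c_1+\frac14)\mathcal D$. Otherwise \eqref{eq:alt1} gives $V_{s+h}\le\gamma(V_s+\mathcal D)$. In both cases
\[
V_{s+h}\le\gamma V_s+(c_1+1)\mathcal D.
\]
Apply this to $s=N,N+h,\dots$, and use $V_t\le V_{t-1}+c_0d_t$ for the last steps, which are fewer than $h$. With $\lambda=\gamma^{1/h}$,
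\[
V_t\le c\lambda^{t-N}V_N+c\sum_{k=N+1}^t\lambda^{t-k}d_k.
\]
By Lemma~\ref{lem:diss} and the definition of $d_k$, this implies \eqref{eq:res}.

For (III), suppose first that $(A,C)$ is not detectable. Then some noise-free trajectory has zero output and does not tend to zero. With zero initialization, both schemes return zero estimates along it. Next, let $N\ge2$ and let $(\tilde A,\tilde C)$ be undetectable. There is a real $\delta$ with $\tilde C\tilde A^k\delta=0$ for all $k\ge0$ and $\tilde A^k\delta\not\to0$. Take the zero trajectory and initialize PMHE1 with references $(0,\dots,0,\delta)$. The point $z=(0,\dots,0,\tilde A\delta)$ has zero cost, so it is the minimizer, and the next references are $(0,\dots,0,\tilde A\delta)$. By induction, $\hat x_{t/t}=\tilde A^{t-N+1}\delta\not\to0$.
\end{pfof}

\begin{pfof}{Theorem~\ref{th:two}}
For (I), the weights are constant, so $V_t$ is equivalent to $\|E_t\|$. Let $\Theta=\diag(\theta_iI_{n_i})$. By \eqref{eq:blend}, for $t>N$,
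\[
\tilde\epsilon^l_t=\Theta\epsilon^{l+1}_{t-1}+(I-\Theta)e_{t-N+l}.
\]
By \eqref{eq:theta}, there is $\lambda_0\in(0,\rho)$ with $\theta_i^2\mathcal P^{[i]}\le\lambda_0^2W^{[i]}$ for all $i$. Writing $\delta^{[i]}=(\delta_1^{[i]},\dots,\delta_N^{[i]})$, we get
\[
\mathcal S(\Theta\delta_1,\dots,\Theta\delta_N)\le\sum_i\theta_i^2\|\delta^{[i]}\|^2_{\mathcal P^{[i]}}\le\lambda_0^2\sum_i\|\delta^{[i]}\|^2_{W^{[i]}}\le\lambda_0^2\,\mathcal H(\delta).
\]
Therefore \eqref{eq:basic} yields
\[
V_t\le\lambda_0V_{t-1}+c\sum_{k=t-N}^{t-1}\|e_k\|+c\,d_t,\qquad t>N.
\]
By Lemma~\ref{lem:pre} and \eqref{eq:preerr},
\[
\|e_t\|\le c\lambda_1^te_{\rm in}+c\sum_{k=0}^{t-1}\lambda_1^{t-k}\big(\|w_k\|+\|v_k\|\big).
\]
Take $\lambda$ with $\max(\lambda_0,\lambda_1)<\lambda<\rho$. Since $\sum_{k=0}^t\lambda_0^{t-k}\lambda_1^k\le c\lambda^t$ and $V_N\le c(e_{\rm in}+d_N)$, the two bounds combine to give \eqref{eq:res}.

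For (II), there are a component $S$ and a real $\delta$ with $C_SA_S^t\delta=0$ for all $t$ and $\rho^{-t}A_S^t\delta\not\to0$. One can take the real or the imaginary part of an unobservable eigenvector. Start the noise-free system at $\delta$ on $S$ and at zero elsewhere. Let $S'$ be the set of nodes outside $S$ from which $S$ can be reached. No link enters $S'$ from outside, so its states and outputs stay zero. The state of $S$ is then $A_S^t\delta$, and its outputs vanish too. The estimates in $S$ are therefore the same as along the zero trajectory, and the errors along the two trajectories cannot both be $o(\rho^t)$.

For (III) we use a cut argument in the spirit of \cite{PS13}. Take scalar nodes $1,\dots,2m,a,b$. Let $A$ be diagonal, with entry $2$ at nodes $1,\dots,m$ and $0$ elsewhere. For $k=1,\dots,m$ let
\[
y^{[m+k]}=x^{[k]},\qquad y^{[a]}=\sum_{j=1}^mx^{[m+j]},\qquad y^{[b]}=x^{[a]},\qquad y^{[k]}=x^{[b]}.
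\]
The links are $k\to m+k\to a\to b\to k$. The graph is strongly connected, $(A,C)$ is detectable, and $m_1(A)=m$. Start the estimator at zero, nodes $1,\dots,m$ at $\delta\in\R^m$, and the other nodes at zero. The nodes $b,1,\dots,m$ measure zero, and $(a,b)$ is the only link entering this set. Hence the $m\times m$ transfer matrix $T(\sigma)$ from $(y^{[m+k]})_k$ to $(\hat x^{[k]})_k$ factors through the message on $(a,b)$. The error at nodes $1,\dots,m$ has the transform
\[
(I-T(\sigma))\frac{\sigma}{\sigma-2}\,\delta.
\]
By convergence, this has no pole at $\sigma=2$, for any $\delta$. So $T$ is regular at $2$ and $T(2)=I$. Thus $T$ has normal rank $m$, and the message has at least $m$ entries.
\end{pfof}

\begin{pfof}{Corollary~\ref{cor:strict}}
Under the strengthened inequality, the proof of Lemma~\ref{lem:diss} gives $V_t\le\lambda V_{t-1}+c\,d_t$, which implies \eqref{eq:res}. Now consider choice (I). For any $u=(u_1,\dots,u_M)$, the Cauchy--Schwarz inequality gives
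\[
u^\top\tilde A\Pi_{l,t}\tilde A^\top u=\sum_j\Big\|\sum_{i\ne j}A_{ij}^\top u_i\Big\|^2_{\Pi^{[j]}_{l,t}}\le u^\top(Q_{l,t}-Q)u.
\]
In the same way, $\tilde C\Pi_{l,t}\tilde C^\top\le R_{l,t}-R$. The weights are bounded, so there is $\gamma\in(0,1)$ with $Q_{l,t}-Q\le\gamma Q_{l,t}$ and $R_{l,t}-R\le\gamma R_{l,t}$ for all $l,t$. Hence $\|Q_{l,t}^{-1/2}\tilde A\Pi_{l,t}^{1/2}\|^2\le\gamma$, that is, $\tilde A^\top Q_{l,t}^{-1}\tilde A\le\gamma\Pi_{l,t}^{-1}$. Likewise $\tilde C^\top R_{l,t}^{-1}\tilde C\le\gamma\Pi_{l,t}^{-1}$. Since $\gamma\le(1+2\gamma)/3$, inequality \eqref{eq:lmi} gives
\begin{align*}
\mathcal S_{t+1}(\mathcal T_1\delta)&\le(1+2\gamma)\|\delta_1\|^2_{\Pi_{0,t+1}^{-1}}+2\gamma\sum_{l=1}^{N-1}\|\delta_{l+1}\|^2_{\Pi_{l,t+1}^{-1}}\\
&\le\frac{1+2\gamma}{3}\sum_i\|\delta^{[i]}\|^2_{\mathcal P^{[i]}_{1,t}}\le\frac{1+2\gamma}{3}\,\mathcal H_t(\delta).
\end{align*}
The first claim therefore applies with $\lambda^2=(1+2\gamma)/3<1$.
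\end{pfof}

\end{document}
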